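# Second-Order Sum Rate of Low-latency Secure ISAC with Transmitter Actions and a Full-Rank Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the finite-blocklength model of secure integrated sensing and communication of Welling, Günlü, and Yener. In it, the eavesdropper's observation must be within variational distance $\delta$ of an i.i.d. sequence independent of the secure message. We fix the input distribution that generates this sequence and assume that it has full support and does not achieve capacity. We also assume that the eavesdropper's channel has full row rank and that the secure rate is strictly below the wiretap rate. The exact second-order sum rate is found when the conditional information variance is positive. As $\delta\to0$, the dispersion is the unconditional information variance, so the conditional variance stated in the known inner bound is not attainable. Up to $O(\log n)$, the largest gain over i.i.d. coding at small $\delta$ is of order $\delta\sqrt n$, lies between two fractional powers of $\delta$ times $\sqrt n$, or is of order $\sqrt{n/\log(1/\delta)}$. A single-letter criterion decides which case holds.

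**Index Terms**—integrated sensing and communication, effective secrecy, channel dispersion, finite blocklength converse

## I. Introduction

An integrated sensing and communication (ISAC) transmitter illuminates a target with a waveform that also carries data, so the target can eavesdrop. Secrecy-distortion regions for this situation were derived in [2] and extended to action-dependent states in [3]. Low-latency versions, whose encoders do not use the echo, were introduced in [4] and [1]. Welling, Günlü, and Yener [1] state a finite-blocklength inner bound and ask for a corresponding converse.

The nonasymptotic secrecy criterion of [1] compares the eavesdropper's observation with an *i.i.d.* sequence. It is a variational-distance form of the effective secrecy of Hou and Kramer [5]: the target should not be able to tell a data-bearing waveform from a random probing waveform. The second-order wiretap bounds in [6], [7] compare instead with the code's own output distribution. That permits constant-composition codes, which attain the conditional information variance, whereas i.i.d. codes attain the unconditional one. The two variances agree at a capacity-achieving input [8], but an input chosen for sensing need not achieve capacity.

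We give the converse for the sum rate, under assumptions (A1)–(A3) of Section II. The i.i.d. reference forces the composition of the codeword to fluctuate. We determine what this costs and how much of the cost a tolerance $\delta>0$ removes. It follows that the bound in [1, Theorem 2] needs a correction.

The closest earlier result is that of Mahmood and Wagner [9]. Their second-order rate is also an optimization over the law of the composition, but under mean and variance constraints. Here the constraint acts through the eavesdropper's noise, which leads to a deconvolution problem. Second-order results with an i.i.d. reference are known for resolvability [10] and for zero-rate covert communication [11], [12]. The order $1/\sqrt{\log(1/\delta)}$ is familiar from Sapogov's stability estimate for Cramér's theorem, shown to be sharp by Maloshevskii [13]. Our Fourier arguments follow that circle of ideas.

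Section II defines the problem and reduces it to one about input distributions. Section III finds the exact second-order term for fixed $\delta$. Section IV gives bounds that hold uniformly down to exponentially small $\delta$.

## II. Problem Definition

We use the model of [1], with finite alphabets. A uniform message $M=(M_1,M_2)\in\mathcal M=\mathcal M_1\times\mathcal M_2$ is mapped, possibly at random, to actions $A^n$ and inputs $X^n$. The channel $P_{S_1S_2|A}P_{Y_1Y_2|S_1S_2X}$ is memoryless. The receiver decodes $M$ from $(Y_1^n,S_1^n)$, the eavesdropper observes $(Y_2^n,S_2^n)$, and the transmitter estimates both states from $(A^n,X^n,Y_1^n,Y_2^n)$.

From now on, $X$, $Y$, and $Z$ abbreviate $(A,X)$, $(Y_1,S_1)$, and $(Y_2,S_2)$. Fix a distribution $P_X$, with output distributions $P_Y$ and $P_Z$, and discard output letters that never occur. Let $D_1,D_2$ be the distortions of the per-letter estimators of [1] under $P_X$, for metrics bounded by $d_{\max}$. Fix a secure rate $R_2$ and a slack $\delta_D>0$. Logarithms are natural, $\|\cdot\|$ is half the $\ell_1$ distance, and $\Phi=1-Q$ is the standard normal distribution function.

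**Definition 1.** An $(n,\epsilon,\delta)$ code has $|\mathcal M_2|=\lceil e^{nR_2}\rceil$ and satisfies

$$
\begin{aligned}
&\Pr[\widehat M\ne M]\le\epsilon &&\text{(reliability)}\\
&\|P_{M_2Z^n}-P^U_{M_2}P_Z^n\|\le\delta&&\text{(secrecy)}\\
&\mathbb E[d_j(S_j^n,\widehat S_j^n)]\le D_j+\delta_D,\quad j=1,2&&\text{(distortion)}
\end{aligned}
$$

where $P^U_{M_2}$ is uniform. The largest $|\mathcal M|$ of such a code is $M^*(n,\epsilon,\delta)$. ◊

The reference $P_Z^n$ is the one used in the proof of [1, Theorem 2]. Except in Example 2, we assume:

- **(A1)** $P_X$ has full support, and the rows $P_{Z|X}(\cdot|x)$ are linearly independent.
- **(A2)** $0\le R_2<I(X;Y)-I(X;Z)$.
- **(A3)** $P_X$ does not achieve the capacity of $P_{Y|X}$.

No degradedness is assumed. Write $I=I(X;Y)$ and $\imath=\log\frac{P_{Y|X}(Y|X)}{P_Y(Y)}$, and define

$$
V=\mathbb E\,\mathrm{Var}[\imath|X],\qquad B=\mathrm{Var}\,\mathbb E[\imath|X],\qquad U=V+B.
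$$

Thus $V$ and $U$ are the conditional and unconditional information variances. Since $P_X$ has full support, (A3) is equivalent to $B>0$.

Let $k=|\mathcal X|-1$. The singular value decomposition of conditional expectation gives centered vectors $f(X),g(Z)\in\mathbb R^k$ with identity covariance, and a diagonal matrix $\rho$, such that

$$
\mathbb E[g(Z)|X]=\rho f(X),\qquad \mathbb E[f(X)|Z]=\rho g(Z).\tag{1}
$$

By (A1), the diagonal entries of $\rho$ lie in $(0,1]$. Define $b\in\mathbb R^k$ by $\mathbb E[\imath|X]-I=b^{\mathsf T}f(X)$, so that $B=|b|^2$, and put

$$
K=|\rho^{-1}b|^2,\qquad W=|\rho^{-2}b|^2 .
$$

The statistic $b^{\mathsf T}\rho^{-1}g(Z)$ is the eavesdropper's unbiased estimate of $\mathbb E[\imath|X]-I$, and $K\ge B$ is its variance. For a block, set

$$
J_n=\frac1{\sqrt n}\sum_{i=1}^n(\imath(X_i,Y_i)-I),\quad T_n=\frac1{\sqrt n}\sum_{i=1}^n f(X_i),\quad G_n=\frac1{\sqrt n}\sum_{i=1}^n g(Z_i).
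$$

The type of $X^n$ is $P_X+O(|T_n|/\sqrt n)$. A subscript $\pi$ means that $X^n\sim\pi$, and $\pi_Z$ is then the law of $Z^n$. Without a subscript, $X^n\sim P_X^n$. Finally, $\tau_n=(\log n)/\sqrt n$, and $c,C$ denote positive constants that may change between occurrences.

The next lemma combines the Verdú–Han converse [14], threshold decoding, and soft covering. Concentration is used as in [7], so the tolerances need not be split.

**Lemma 1.**

(a) If an $(n,\epsilon,\delta)$ code has $\log|\mathcal M|\ge nI+\sqrt nL$, then its input law $\pi$ satisfies
$$\|\pi_Z-P_Z^n\|\le\delta,\qquad \Pr\nolimits_\pi[J_n\le L-\tau_n]\le\epsilon+1/n.$$

(b) For each $C_0$ there is $c_1>0$ such that the following holds for large $n$. If $|L|\le C_0$ and $\pi\le C_0P_X^n$, there is an $(n,\epsilon,\delta)$ code with $\log|\mathcal M|\ge nI+\sqrt nL-\log n$ and
$$\epsilon=\Pr\nolimits_\pi[J_n\le L]+\frac{2C_0+1}{n},\qquad \delta=\|\pi_Z-P_Z^n\|+e^{-c_1n}.$$

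*Proof.* (a) The first claim follows by marginalizing the secrecy constraint. On $\{J_n\le L-\tau_n\}$ we have $P^n_{Y|X}\le|\mathcal M|P_Y^n/n$. Summing over the decoding sets shows that this event and correct decoding occur together with probability at most $1/n$.

(b) Let $\Gamma=e^{nI+\sqrt nL}$ and $|\mathcal M_1|=\lceil\Gamma/(n|\mathcal M_2|)\rceil$, so that $\Gamma/n\le|\mathcal M|\le2\Gamma/n$. Draw one codeword per message independently from $\pi$. Decode to the unique codeword with $J_n>L$. A wrong codeword passes this test with probability at most $C_0/\Gamma$, so the mean error probability is at most $\Pr_\pi[J_n\le L]+2C_0/n$. By Markov's inequality, the codebook has error probability at most $\epsilon$ with probability at least $1/(n+1)$.

Choose $R'$ with $I(X;Z)<R'<I-R_2$, and fix $m_2$. Split $P_{Z^n|M_2=m_2}$ according to whether $P^n_{Z|X}\le e^{nR'}P_Z^n$. The part on which this holds has variance at most $e^{nR'}P_Z^n(z^n)\pi_Z(z^n)/|\mathcal M_1|$ at $z^n$. By Cauchy–Schwarz,

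$$
\mathbb E\|P_{Z^n|M_2=m_2}-\pi_Z\|\le C_0\Pr[P^n_{Z|X}>e^{nR'}P_Z^n]+\tfrac12\sqrt{e^{nR'}/|\mathcal M_1|},
$$

which is exponentially small. Since $\pi\le C_0P_X^n$, the mean distortions are at most $D_j+C_0d_{\max}/\sqrt n$.

Changing one codeword changes the secrecy metric and the distortions by $O(1/|\mathcal M|)$. By McDiarmid's inequality, all three are within $|\mathcal M|^{-1/4}$ of their means except with probability $o(1/n)$. Some codebook therefore meets all the constraints. ∎

## III. Second-Order Performance Limits under Partial Secrecy

We begin with the Gaussian problem that gives the answer.

**Definition 2.** Let $\gamma$ be the standard normal law on $\mathbb R^k$. Let $\mathsf N$ be the Markov kernel that maps $t$ to $\mathcal N(\rho t,\mathrm{Id}-\rho^2)$. For $V>0$, put $\varphi_L(t)=\Phi\big((L-b^{\mathsf T}t)/\sqrt V\big)$ and

$$
\mathcal E(L,\delta)=\inf\Big\{\int\varphi_L\,d\mu:\ \|\mu\mathsf N-\gamma\|\le\delta\Big\},\tag{2}
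$$

where $\mu$ ranges over probability measures on $\mathbb R^k$. ◊

**Theorem 1.** Assume (A1)–(A3) and $V>0$. Let $\epsilon,\delta>0$ and $\epsilon+\delta<1$. Then $\mathcal E(L,\delta)=\epsilon$ has a unique solution $L^*$, and

$$
\log M^*(n,\epsilon,\delta)=nI+\sqrt n\,L^*+o(\sqrt n).\tag{3}
$$

If $K\le U$, then

$$
-\sqrt U\,Q^{-1}(\epsilon)\le L^*\le-\sqrt U\,Q^{-1}(\epsilon+\delta).\tag{4}
$$

If $K=B$, then with independent standard normal variables $N_0,N_1$,

$$
\mathcal E(L,\delta)=\Pr\big[\sqrt V N_0+\sqrt B N_1\le L,\ N_1>\Phi^{-1}(\delta)\big].\tag{5}
$$

In (2), $\mu$ is the law of the normalized composition $T_n$. The receiver fails with probability $\varphi_L(t)$ at composition $t$, and the eavesdropper sees $t$ through $\mathsf N$. The case $K=B$ occurs, for instance, when $S_2$ reveals the action and $\mathbb E[\imath|X]$ depends only on the action.

*Proof.* The function $\mathcal E(\cdot,\delta)$ is Lipschitz, and taking $\mu=\gamma$ gives

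$$
\mathcal E(L,\delta)\le\Phi(L/\sqrt U).\tag{6}
$$

Given $\eta>0$, choose a ball of $\gamma$-measure at least $1-\eta$. As $\rho$ is invertible, there is an $r$ such that $\mathsf N$ sends each $t$ with $|t|>r$ into this ball with probability at most $\eta$. Hence every feasible $\mu$ satisfies $\mu\{|t|\le r\}\ge1-\delta-2\eta$. It follows that $\mathcal E(\cdot,\delta)$ is strictly increasing and that its limit at $+\infty$ is at least $1-\delta$. With (6), this shows that $L^*$ exists and is unique.

*Achievability Proof:* Let $L<L^*$, and choose a feasible $\mu$ with $\int\varphi_L\,d\mu<\epsilon$. We modify $\mu$ three times, each time slightly enough to keep this strict inequality.

1. Apply the kernel $t\mapsto\mathcal N(\sqrt{1-\eta}\,t,\eta\,\mathrm{Id})$. It commutes with $\mathsf N$ and fixes $\gamma$, so $\mu$ stays feasible and acquires a density.
2. Mix with $\gamma$, which makes $\|\mu\mathsf N-\gamma\|<\delta$.
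3. Approximate the density in $L^1(\gamma)$, keeping both strict inequalities, so that $F=d\mu/d\gamma$ is bounded and uniformly continuous.

Let $\pi=F(T_n)P_X^n/\mathbb EF(T_n)$. The pair $(T_n,J_n)$ converges in law to $(T,b^{\mathsf T}T+\sqrt VN_0)$, where $T\sim\gamma$ is independent of $N_0$. Therefore $\mathbb EF(T_n)\to1$ and $\Pr_\pi[J_n\le L]\to\int\varphi_L\,d\mu<\epsilon$.

The likelihood ratio of $\pi_Z$ to $P_Z^n$ is $\mathbb E[F(T_n)|Z^n]/\mathbb EF(T_n)$. Given $Z^n$, the inputs are independent. By (1), $T_n$ then has mean $\rho G_n$, and its covariance tends in probability to $\mathrm{Id}-\rho^2$. The central limit theorem gives $\mathbb E[F(T_n)|Z^n]-(\mathsf NF)(G_n)\to0$ in probability. Since $\mathsf N$ is reversible with respect to $\gamma$,

$$
\|\pi_Z-P_Z^n\|\to\tfrac12\int|\mathsf NF-1|\,d\gamma=\|\mu\mathsf N-\gamma\|<\delta.
$$

Lemma 1(b) now gives $\log M^*\ge nI+\sqrt nL-\log n$ for large $n$.

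*Converse Proof:* Suppose $\log M^*\ge nI+\sqrt nL$ for infinitely many $n$, and let $\pi_n$ be the input laws of the corresponding codes. Along a subsequence, the law of $T_n$ under $\pi_n$ converges vaguely to a measure $\mu_0$ of mass at most one.

Condition on an input with $|T_n|\le r$. Then $J_n$ has mean $b^{\mathsf T}T_n$ and variance $V+o(1)$, and $G_n$ has mean $\rho T_n$ and covariance $\mathrm{Id}-\rho^2+o(1)$. Both are asymptotically normal, uniformly over these inputs. Applying Lemma 1(a) and letting $r\to\infty$ gives $\int\varphi_L\,d\mu_0\le\epsilon$.

Let $h:\mathbb R^k\to[0,1]$ be continuous with compact support. Then

$$
\sup_{x^n}\big|\mathbb E[h(G_n)|X^n=x^n]-(\mathsf Nh)(T_n)\big|\to0.
$$

For $|T_n|\le r$ this is the normal approximation above. For $|T_n|>r$, both terms are $O(r^{-2})$ by Chebyshev's inequality. As $\mathsf Nh$ is continuous and vanishes at infinity, $\mathbb E_{\pi_n}h(G_n)\to\int h\,d(\mu_0\mathsf N)$.

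Also $\mathbb Eh(G_n)\to\int h\,d\gamma$, so Lemma 1(a) gives $\int h\,d(\gamma-\mu_0\mathsf N)\le\delta$. Hence the positive part of $\gamma-\mu_0\mathsf N$ has mass at most $\delta$.

Complete $\mu_0$ to a probability measure by placing the missing mass at $sb$. This cannot enlarge that positive part, so the resulting measure is feasible in (2). Since $\varphi_L(sb)\to0$ as $s\to\infty$, we obtain $\mathcal E(L,\delta)\le\epsilon$. Thus $L\le L^*$, which proves (3).

*Special cases:* Let $T\sim\mu$ be feasible, and let $G$ be its output under $\mathsf N$. Then $b^{\mathsf T}\rho^{-1}G$ is $b^{\mathsf T}T$ plus independent centered normal noise of variance $K-B$.

If $K\le U$, add further independent normal noise of variance $U-K$. The sum is at most $L$ with probability $\int\varphi_L\,d\mu$. If $G$ had law $\gamma$, this probability would be $\Phi(L/\sqrt U)$. Hence $\mathcal E(L,\delta)\ge\Phi(L/\sqrt U)-\delta$, which with (6) proves (4).

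If $K=B$, the distribution function of $b^{\mathsf T}T/\sqrt B$ is at least $(\Phi-\delta)^+$. Since $\varphi_L$ decreases in $b^{\mathsf T}t$, the right side of (5) is a lower bound on $\mathcal E$. It is approached by moving the part of $\gamma$ on $\{b^{\mathsf T}t\le\sqrt B\,\Phi^{-1}(\delta)\}$ to $sb$ and letting $s\to\infty$. ∎

## IV. Inner and Outer Bounds on Nonasymptotic Performance under Partial Secrecy

We next let $\delta$ be small and depend on $n$. The gain over the normal approximation for i.i.d. codes is

$$
\Delta(n,\epsilon,\delta)=\log M^*(n,\epsilon,\delta)-nI+\sqrt{nU}\,Q^{-1}(\epsilon).
$$

When $K>U$ and $V>0$, define

$$
\alpha^*=\frac{W-K^2/U}{W-K},\qquad \beta^*=\frac{V}{K-B}.
$$

Both lie in $(0,1)$. For $\alpha^*$, this follows from $K<K^2/U<K^2/B\le W$, where the last step is Cauchy–Schwarz.

**Theorem 2.** Assume (A1)–(A3) and fix $\epsilon\in(0,1)$. Define $\psi_-$ and $\psi_+$ as follows.

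1. If $K\le U$, let $\psi_\pm(\delta)=\delta$.
2. If $K>U$ and $V>0$, let $\psi_-(\delta)=\delta^\alpha$ and $\psi_+(\delta)=\delta^\beta$, for any fixed $\alpha>\alpha^*$ and $0<\beta<\beta^*$.
3. If $K>U$ and $V=0$, let $\psi_\pm(\delta)=1/\sqrt{\log(1/\delta)}$.

There are positive constants $c,C,c_0,\delta_0,n_0$, independent of $n$ and $\delta$, such that for all $n\ge n_0$ and $e^{-c_0n}\le\delta\le\delta_0$,

$$
c\sqrt n\,\psi_-(\delta)-C\log n\ \le\ \Delta(n,\epsilon,\delta)\ \le\ C\sqrt n\,\psi_+(\delta)+C\log n.\tag{7}
$$

The threshold $K=U$ is therefore sharp: the gain is linear in $\delta$ exactly when $K\le U$. Above the threshold, the law of the composition can carry fine structure that helps the receiver but is blurred at the eavesdropper. In case 3, the choice $\delta=1/n$ gives a third-order term of exact order $\sqrt{n/\log n}$.

With auxiliary variable $(A,X)$, [1, Theorem 2] states that the coefficient $-\sqrt V\,Q^{-1}(\theta\epsilon)$ of $\sqrt n$ is achievable for all $\theta\in(0,1)$ and $\delta>0$. (The minimum in its definition of the dispersion can only lower $V$.) By (7), this fails under (A1)–(A3) whenever $\epsilon<1/2$, $\theta$ is close to one, and $\delta$ is small. The proof in [1] reaches $U$ and then replaces it by the smaller quantity $V$, a step that is not valid for $\theta\epsilon<1/2$.

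*Proof.* The argument has three parts.

1. We recall two Fourier estimates.
2. For achievability, we modulate the i.i.d. law by a sinusoid in the composition.
3. For the converse, we write the characteristic function of $J_n$ exactly as an average over the eavesdropper's observation.

Put $\ell=\log(1/\delta)$, $L_0=-\sqrt U\,Q^{-1}(\epsilon)$, and $\mathrm j=\sqrt{-1}$. Throughout, $|L-L_0|\le1$, $n$ is large, and $c_0,\delta_0$ are small.

*Fourier estimates:* For a finite measure $\nu$ on $\mathbb R$, write $\hat\nu(\xi)=\int e^{\mathrm j\xi x}d\nu(x)$. Let $\mathcal I$ be a bounded open interval and $\Omega\ge1$. Selberg's minorant [15] is a continuous integrable function $m\le\mathbf 1_{\mathcal I}$ with $\int(\mathbf 1_{\mathcal I}-m)=2\pi/\Omega$ whose Fourier transform vanishes outside $[-\Omega,\Omega]$. That transform is bounded by $|\mathcal I|+2\pi/\Omega$. So if $\nu,\nu_0$ are finite nonnegative measures and $\nu_0$ has density at most $C_1$, Fourier inversion gives

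$$
\nu(\mathcal I)\ge\int m\,d\nu\ge\nu_0(\mathcal I)-\frac{2\pi C_1}{\Omega}-(|\mathcal I|+1)\int_{-\Omega}^{\Omega}|\hat\nu-\hat\nu_0|.\tag{8}
$$

A centered function $\zeta(X,Y)$ of variance $\sigma^2$ satisfies $\mathbb E|\zeta|^3\le C\sigma^3$, because the alphabets are finite. The standard estimate [16, Ch. V, Lemma 1] then gives

$$
\Big|\mathbb E\,e^{\mathrm j\sum_i\zeta(X_i,Y_i)/\sqrt n}-e^{-\sigma^2/2}\Big|\le\frac{C}{\sqrt n}e^{-\sigma^2/4}\quad\text{for }\sigma\le c\sqrt n.\tag{9}
$$

*Achievability Proof:* Choose a centered function $v(X)$ with $\mathbb E[v\,\imath]=U$, and put

$$
w_Y=\mathbb Ev^2-U,\qquad w_Z=\mathbb E\,\mathrm{Var}[v|Z].
$$

The variable $v-(\imath-I)$ is uncorrelated with $\imath$ and has variance $w_Y$. Let $\omega_0$ be a large constant. For $0<a\le1/2$ and $\omega_0\le\omega\le c\sqrt n$, define

$$
s=\sin\Big(\omega\Big(\frac1{\sqrt n}\sum_iv(X_i)-L\Big)\Big),\qquad \pi=\big(1+a(s-\mathbb Es)\big)P_X^n .
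$$

Then $\pi$ is a probability distribution and $\pi\le2P_X^n$.

*Bound on secrecy:* The inputs are independent given $Z^n$, so

$$
\begin{aligned}
\|\pi_Z-P_Z^n\|&\le a\,\mathbb E\big|\mathbb E[s|Z^n]\big|\le a\Big(\mathbb E\big|\mathbb E[e^{\mathrm j\omega v/\sqrt n}|Z]\big|\Big)^n\\
&\le a\min\Big\{1,\ e^{-\omega^2(w_Z-C\omega/\sqrt n)/2}\Big\}.
\end{aligned}\tag{10}
$$

The last step uses $|\mathbb E[e^{\mathrm juv}|Z]|=1-u^2\mathrm{Var}[v|Z]/2+O(|u|^3)$.

*Bound on reliability:* Let $\nu(\cdot)=\mathbb E[(1+as)\mathbf 1\{J_n\in\cdot\}]$. Let $p$ be the density of $\mathcal N(0,U)$, and let $\nu_0$ have density

$$
\big(1+ae^{-w_Y\omega^2/2}\sin(\omega(x-L))\big)p(x).
$$

Expand the sine into exponentials. Apply (9) to $\xi(\imath-I)$ and $\xi(\imath-I)\pm\omega v$, whose variances are $U\xi^2$ and $U(\xi\pm\omega)^2+w_Y\omega^2$. The three Gaussian terms add up to $\hat\nu_0$. So for $\Omega=c\sqrt n$, both $\int_{-\Omega}^\Omega|\hat\nu-\hat\nu_0|$ and $|\nu(\mathbb R)-\nu_0(\mathbb R)|$ are at most $C/\sqrt n$.

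Use (8) with $\mathcal I=(L,L+\log n)$ and take complements. This gives $\nu(-\infty,L]\le\nu_0(-\infty,L]+C\tau_n$. By (9), $|\mathbb Es|\le e^{-(U+w_Y)\omega^2/2}+C/\sqrt n$. Two integrations by parts give

$$
\int_{-\infty}^L\sin(\omega(x-L))\,p(x)\,dx=-\frac{p(L)}\omega+O(\omega^{-2}).
$$

Since $\Pr_\pi[J_n\le L]\le\nu(-\infty,L]+a|\mathbb Es|$, a large enough $\omega_0$ yields

$$
\Pr\nolimits_\pi[J_n\le L]\le\Phi(L/\sqrt U)-c\lambda+C\tau_n,\qquad \lambda=\frac a\omega e^{-w_Y\omega^2/2}.
$$

Take $L=L_0+c'\lambda-C'\tau_n$ with $c'$ small and $C'$ large. Suppose the right side of (10) is at most $\delta/2$. Then Lemma 1(b), with $c_0<c_1$, gives $\Delta\ge c'\sqrt n\,\lambda-C\log n$. It remains to choose the parameters.

- *Case 1.* Take $v=(U/B)\,b^{\mathsf T}f$, $a=\delta/2$, and $\omega=\omega_0$. Then $\lambda\ge c\delta$.
- *Case 2.* Take $v=(U/K)\,b^{\mathsf T}\rho^{-2}f$. By (1), $w_Y=(U/K)^2(W-K^2/U)$ and $w_Z=(U/K)^2(W-K)$, so $w_Y/w_Z=\alpha^*$. Take $a=1/2$ and $\omega^2=2(1+\eta)\ell/w_Z$. Then $\lambda\ge c\,\delta^{(1+\eta)\alpha^*}/\sqrt\ell\ge c\,\delta^\alpha$ for small $\eta>0$.
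- *Case 3.* Take $v=b^{\mathsf T}f$. Then $w_Y=0$, and $w_Z=B-|\rho b|^2>0$ because $K>B$. With $a$ and $\omega$ chosen as in case 2, $\lambda\ge c/\sqrt\ell$.

In cases 2 and 3, a small $\delta_0$ ensures $\omega\ge\omega_0$. A small $c_0$ makes $\omega/\sqrt n$ small enough that (10) is at most $\delta/2$.

*Converse Proof:* We show that every $\pi$ with $\|\pi_Z-P_Z^n\|\le\delta$ satisfies

$$
\Pr\nolimits_\pi[J_n\le L]\ge\Phi(L/\sqrt U)-C(\psi_+(\delta)+\tau_n).\tag{11}
$$

At $L=L_0+C'(\psi_+(\delta)+\tau_n)$ with $C'$ large, the right side exceeds $\epsilon+1/n$. Lemma 1(a) then gives the upper bound in (7).

*Bound for case 1:* We have $\rho T_n=\mathbb E[G_n|X^n]$ and $|G_n|\le C\sqrt n$. Therefore

$$
\mathbb E_\pi|T_n|\le C\,\mathbb E_\pi|G_n|\le C(1+\delta\sqrt n).\tag{12}
$$

Let $J_n'=b^{\mathsf T}\rho^{-1}G_n+\sqrt{U-K}\,N_0$, with $N_0$ an independent standard normal variable. Given $X^n$, both $J_n$ and $J_n'$ have mean $b^{\mathsf T}T_n$ and variance $V+O(|T_n|/\sqrt n)$.

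If $V>0$, the Berry–Esseen theorem shows that their conditional distribution functions differ by at most $C(1+|T_n|)/\sqrt n$. This bound is trivial when $|T_n|/\sqrt n$ is not small. If $V=0$, then $K=B=U$ and $J_n=J_n'$ almost surely.

Finally, $J_n'$ depends only on $Z^n$ and $N_0$, so

$$
\Pr\nolimits_\pi[J_n'\le L]\ge\Pr[J_n'\le L]-\delta\ge\Phi(L/\sqrt U)-\delta-C/\sqrt n .
$$

Together with (12), this proves (11).

*An identity for cases 2 and 3:* For a function $\chi$ on $\mathcal X$, put

$$
(\mathsf R\chi)(z)=\mathbb E\chi(X)+\mathbb E[\chi(X)f(X)]^{\mathsf T}\rho^{-1}g(z).
$$

By (1), $\mathbb E[(\mathsf R\chi)(Z)|X=x]=\chi(x)$ for every $x$. Apply this to $\chi_u(x)=\mathbb E[e^{\mathrm ju(\imath-I)}|X=x]$, and set

$$
H_\xi(z^n)=\prod_{i=1}^n(\mathsf R\chi_{\xi/\sqrt n})(z_i).
$$

For a nonnegative measure $\pi'$ on $\mathcal X^n$, let $\nu_{\pi'}$ be the induced measure of $J_n$. Write $\nu_{\rm iid}$ when $\pi'=P_X^n$. Since the channel is memoryless,

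$$
\hat\nu_{\pi'}(\xi)=\sum_{z^n}\pi'_Z(z^n)H_\xi(z^n).\tag{13}
$$

Let $m_2(x)=\mathbb E[(\imath-I)^2|X=x]$. Then $\mathsf R\chi_u=1+\mathrm ju\,b^{\mathsf T}\rho^{-1}g-\frac{u^2}2\mathsf Rm_2+O(|u|^3)$. Hence

$$
\log|\mathsf R\chi_u|=\tfrac{u^2}2q+O(|u|^3),\qquad q=(b^{\mathsf T}\rho^{-1}g)^2-\mathsf Rm_2,\qquad \mathbb Eq(Z)=K-U.\tag{14}
$$

In particular, there is a constant $\kappa>0$ with $|H_\xi|\le e^{\kappa\xi^2}$ for $|\xi|\le c\sqrt n$.

Now use (8) with $\nu_0=\mathcal N(0,U)$ and $\mathcal I=(L-\min\{\ell,\log n\},L)$. The normal mass to the left of $\mathcal I$ is at most $C(\delta+1/n)$. By (9), for every $0\le\pi'\le\pi$ and $1\le\Omega\le c\sqrt n$,

$$
\Pr\nolimits_\pi[J_n\le L]\ge\Phi\Big(\frac L{\sqrt U}\Big)-C\Big(\delta+\tau_n+\frac1\Omega+\ell\int_{-\Omega}^\Omega|\hat\nu_{\pi'}-\hat\nu_{\rm iid}|\Big).\tag{15}
$$

*Bound for case 3:* Take $\pi'=\pi$ and $\Omega^2=\ell/(2\kappa)$. By (13), the integrand in (15) is at most $2\delta e^{\kappa\Omega^2}=2\sqrt\delta$. This proves (11).

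*Bound for case 2:* Fix a small $\eta>0$, and let $\pi'$ be the restriction of $\pi$ to $\{|T_n|\le\eta\sqrt n\}$. Let $\rho_{\min}$ be the least diagonal entry of $\rho$, and consider the event $\{|G_n|>\rho_{\min}\eta\sqrt n/2\}$. By Hoeffding's inequality, its probability is exponentially small under $P_Z^n$ and exponentially close to one given any discarded input. For small $c_0$, the discarded mass is therefore at most $2\delta$, and

$$
\sum_{z^n}|\pi'_Z(z^n)-P_Z^n(z^n)|\le4\delta .
$$

Hoeffding's inequality also gives $\frac1n\sum_iq(z_i)\le K-U+C\eta$ outside a set of mass at most $e^{-c_\eta n}$ under both $\pi'_Z$ and $P_Z^n$. Here $c_\eta>0$, and constants multiplying $\eta$ do not depend on $\eta$.

Take $\Omega=\eta'\sqrt n$ with $0<\eta'\le\eta$ and $\kappa\eta'^2\le c_\eta/2$, and require $c_0\le c_\eta/2$. For $|\xi|\le\Omega$, the exceptional set then contributes at most $\delta$ to (13) under each measure. By (14),

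$$
|\hat\nu_{\pi'}(\xi)-\hat\nu_{\rm iid}(\xi)|\le6\delta\,e^{(K-U+C\eta)\xi^2/2}.\tag{16}
$$

On the other hand, $\log|\chi_u(x)|=-\frac{u^2}2\mathrm{Var}[\imath|X=x]+O(|u|^3)$, and the retained inputs have type $P_X+O(\eta)$. So $|\hat\nu_{\pi'}(\xi)|\le e^{-(V-C\eta)\xi^2/2}$. Since $U\ge V$, the same bound holds for $\hat\nu_{\rm iid}$. Hence

$$
|\hat\nu_{\pi'}(\xi)-\hat\nu_{\rm iid}(\xi)|\le2e^{-(V-C\eta)\xi^2/2}.\tag{17}
$$

Choose $\beta'\in(\beta,\beta^*)$. The geometric mean of (16) and (17), with weights $\beta'$ and $1-\beta'$, bounds the integrand in (15) by

$$
6\delta^{\beta'}\exp\Big(-\frac{\xi^2}2\big(V-\beta'(K-B)-C\eta\big)\Big).
$$

For small $\eta$, the integral is $O(\delta^{\beta'})$. Since $\ell\delta^{\beta'}\le C\delta^\beta$, (11) follows. ∎

**Example 1.** Here $X$ is again the channel symbol, and information is measured in bits. Let $A$ and $X$ be independent uniform bits. A link indicator $\Lambda$ equals one with probability $0.9$ if $A=1$ and with probability $0.1$ if $A=0$. Let $S_1=(A,\Lambda)$ and $Y_1=\Lambda X$. The eavesdropper sees $(Y_1,S_1)$ with probability $p_E\in(0,1)$, and an erasure otherwise.

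Assumptions (A1)–(A3) hold for $R_2<1.5(1-p_E)$. We have $\imath=1+\Lambda$, so $V=0.09$, $B=0.16$, and $U=0.25$. The function $2A-1$ is a singular function with squared singular value $p_E$, so $K=B/p_E$ and $W=B/p_E^2$. The threshold is thus $p_E=0.64$.

For $p_E\ge0.64$ and $\epsilon=\delta=10^{-3}$, (4) gives $-1.55\le L^*\le-1.43$. The coefficient stated in [1] tends to about $-0.93$ as $\theta\to1$. For $p_E=1/2$, case 2 applies with $\beta^*=0.5625$ and $\alpha^*=0.72$.

**Example 2.** The bound in [1] cannot be restored by letting the code choose another i.i.d. reference. Let $A$ and $X$ be independent bits, with $\Pr[A=1]=3/4$ and $X$ uniform. Let $S_1=S_2=A$, $Y_1=S_1X$, and $Y_2=0$. Both conditional dispersions vanish, so [1, Theorem 2] would give codes with

$$
\log|\mathcal M|\ge nI-O(\log n),\qquad \log|\mathcal M_2|\ge\tfrac{3n}4\log2-O(\log n).
$$

Suppose such codes exist, with any i.i.d. reference, and let $N$ count the ones in $A^n$. Then $\sqrt nJ_n=-(N-\frac{3n}4)\log\frac32$. The error bound in Lemma 1(a) uses neither the rank condition nor the reference. For large $C$ it gives

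$$
\Pr[N\ge\tfrac{3n}4+C\log n]\le\epsilon+1/n .
$$

Given $A^n$, the estimate $\widehat M_2$ lies in a list of at most $2^N$ messages. Consider the event that $N\le\frac{3n}4-C\log n$ and $M_2$ is in this list. It has probability at most $1/n$ when $M_2$ is independent of $A^n$. Secrecy and reliability therefore give

$$
\Pr[N\le\tfrac{3n}4-C\log n]\le\epsilon+\delta+1/n .
$$

Under the reference, the event $|N-\frac{3n}4|<C\log n$ thus has probability at least $1-2\epsilon-2\delta-2/n$. Every binomial law gives it probability $O(\tau_n)$. So no such codes exist for large $n$ when $\epsilon+\delta<1/2$.

## V. Conclusion

Under (A1)–(A3), Theorem 1 gives the exact second-order sum rate when $V>0$. Theorem 2 shows that i.i.d. codes are second-order optimal as $\delta\to0$ and bounds what any other code can gain, with matching orders in cases 1 and 3. The converses use neither the distortion constraints nor the size of the secure message.

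Three questions are not settled here: the exact exponent in case 2, channels that violate (A1), and the second-order behavior of $R_2$ at the wiretap rate.
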